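# Curvature and the Number of Limits Needed to Solve a Convex Feasibility Problem on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the common solutions of two pseudomonotone variational inequalities and a demicontractive fixed point problem on a Hadamard manifold $M$ of dimension $m\ge2$. The demicontractive mapping is known only through its values and is not assumed to be demiclosed. No iterative method converges on all such problems. We therefore count the successive limits, that is, the infinite rounds of evaluations, that are needed when all other computations are free. This number $h(M)$ lies between $2$ and $m$ and depends on the geometry. It equals $2$ for a generic small conformal perturbation of any Hadamard metric of curvature at most $-1$, and every value from $2$ to $m$ occurs with curvature arbitrarily close to $-1$. A symmetric Hadamard manifold has $h(M)=m$ exactly when it is a product of spaces of constant curvature. Complex hyperbolic space of real dimension $2n$ needs exactly $n+1$ limits.

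**Mathematics Subject Classification:** 47H09, 47J25, 49J40, 53C20, 65Y20

**Keywords:** feasibility problem, demicontractive mapping, lower bound, barycenter, Hadamard manifold

# 1 Introduction

A convex feasibility problem asks for a point in the intersection of several closed convex sets. Let $M$ be a Hadamard manifold, $A$ and $B$ pseudomonotone Lipschitz vector fields, and $U:M\to M$ a demicontractive mapping. In 2024, Bao et al. [1] considered the problem of finding

$$x\in\Omega:=Fix(U)\cap VI(M,A)\cap VI(M,B),\tag{1.1}$$

where $VI(M,A)=\{x:\langle A(x),\exp_x^{-1}y\rangle\ge0\ \ \forall y\in M\}$. Their Theorems 3.4 and 3.6 assert that two viscosity extragradient algorithms converge to a point of $\Omega$.

A distinctive feature of these statements is that nothing else is asked of $U$. In 1977, Hicks and Kubicek [2] and Măruşter [3] proved convergence theorems for demicontractive mappings in Hilbert space under a demiclosedness hypothesis. In 2008, Maingé [4] used the same hypothesis for an extragradient viscosity method. In 2014, Bauschke et al. [5] weakened it to fixed-point closedness for quasi-nonexpansive mappings, but the two conditions coincide in finite dimension. In [1, Lemma 2.17], demiclosedness is stated to be automatic. It is not, and the two theorems fail as stated (Example 5.1).

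We ask how much of the conclusion of [1] can be reached, by any method, under its hypotheses. One limit is never enough when $m=\dim M\ge2$. In the spirit of Doyle and McMullen [6] and Hansen [7], we allow several successive limits and write $h(M)$ for the least number that suffices.

In Euclidean space the expected count is $m$. Each value of $U$ confines $Fix(U)$ to a half-space, and one descends through affine hulls, as Grötschel et al. [8] did for polyhedra without interior. Our subject is the curved case, where this picture breaks down. The half-spaces $\{p:\langle v,\exp_x^{-1}p\rangle\ge0\}$ are in general not convex [9], so the set of remaining candidates need not be convex, and there are no affine hulls. We prove the following results.

1. $2\le h(M)\le m$ on every Hadamard manifold of dimension $m\ge2$ (Theorems 3.4 and 3.7).
2. A generic small conformal perturbation of a Hadamard metric of curvature at most $-1$ has $h=2$, in every dimension $m\ge2$. Every value in $\{2,\dots,m\}$ occurs arbitrarily close to the hyperbolic metric (Theorem 3.10).
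3. If $M$ is real analytic and $h(M)=m$, then $M$ has a complete flag of totally geodesic submanifolds. For symmetric $M$, $h(M)=m$ holds exactly for products of spaces of constant curvature (Theorem 3.12).
4. $h(\mathbb CH^n)=n+1$ (Theorem 3.14).

These are bounds on information. The upper bounds make no claim about arithmetic cost, and the lower bounds also hold for randomized methods.

Our substitute for the affine dimension is the rank of Karcher's barycenter map [10]. Kleiner [11] used barycentric simplices to measure dimension, and sets of barycenters were studied by Pennec [12] and Goodwin et al. [13]. The lower bounds use a resisting oracle in the sense of Nemirovsky and Yudin [14]; see Freund and Vera [15] for finite lower bounds with separation oracles. The closest predecessors of the second result are due to Murphy and Wilhelm [16] and Lytchak and Petrunin [17]. They show that a generic metric has no totally geodesic submanifolds, or convex sets, of dimension strictly between $1$ and $m$. We need a corresponding statement about barycenters of arbitrary sets, which is Lemma 3.9.

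Section 2 collects the geometric tools, and Section 3 proves the main results. Section 4 applies them to constrained minimization. Section 5 gives examples, and Section 6 concludes.

# 2 Preliminaries

We write $\log_x$ for $\exp_x^{-1}$, $\bar B(o,R)$ for a closed ball, and $\pi_C$ for the metric projection onto a closed convex set $C$. Convex always means geodesically convex.

A *subspace* is a complete connected totally geodesic submanifold. It is closed and convex, and a geodesic not contained in it meets it at most once. If $M$ is real analytic and $T$ is a totally geodesic submanifold through $y$, then $\exp_y(T_yT)$ is a subspace, because its second fundamental form is analytic and vanishes near $y$.

**Definition 2.1** *A vector field $A$ is pseudomonotone if $\langle A(x),\log_xy\rangle\ge0$ implies $\langle A(y),\log_yx\rangle\le0$. For $\lambda\in[0,1)$, a mapping $U$ is $\lambda$-demicontractive if $Fix(U)\neq\varnothing$ and*
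$$d^2(Ux,p)\le d^2(x,p)+\lambda d^2(x,Ux),\qquad\forall x\in M,\ p\in Fix(U).$$
*It is demiclosed if $x_n\to p$ and $d(x_n,Ux_n)\to0$ imply $Up=p$.*

**Lemma 2.2** [10, 18] *The following statements hold on a Hadamard manifold.*

1. $d^2(y,z)\ge d^2(x,y)+d^2(x,z)-2\langle\log_xy,\log_xz\rangle$.
2. *The function $\frac12d^2(\cdot,p)$ has gradient $-\log_yp$ at $y$, and its Hessian is at least the identity.*
3. *$\pi_C$ is nonexpansive, and $d^2(\pi_Cx,c)+d^2(x,\pi_Cx)\le d^2(x,c)$ for $c\in C$.*

For a tuple $P=(p_0,\dots,p_s)$ and weights $w_i\ge0$ with sum $1$, the *barycenter* $y=b_P(w)$ is the unique solution of $\sum w_i\log_yp_i=0$. By the implicit function theorem it is smooth in $(P,w)$, and analytic if $M$ is analytic. Its derivative is given by

$$H\dot y=\sum_i\dot w_i\log_yp_i+\sum_iw_i\,(d\log_y)\dot p_i,\tag{2.1}$$

where $H$ is the invertible Hessian of $\frac12\sum w_id^2(\cdot,p_i)$ at $y$.

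**Definition 2.3** *For nonempty $K\subset M$, let $Bar(K)\supset K$ be the set of barycenters of finite tuples in $K$. Put*
$$V_y(K)=\operatorname{span}\log_yK,\qquad r(K)=\max_{y\in Bar(K)}\dim V_y(K).$$
*Let $S(K)$ be the set of points of $Bar(K)$ at which the maximum is attained. Put $r(\varnothing)=-1$.*

The number $r(K)$ is monotone in $K$, vanishes exactly for singletons, and equals $\dim K$ for a subspace. If $K$ contains a $j$-dimensional submanifold, then $\dim V_y(K)\ge j$ for all $y\in M$. By (2.1), the rank of $b_P$ at $w$ is $\dim V_y(P)$.

**Lemma 2.4** *Let $r=r(K)\ge1$ and $y\in S(K)$. There is a tuple $P$ of $r+1$ distinct points of $K$ such that $y$ is a limit of points $b_P(w)$, with $w$ positive and rational, at which $b_P$ has rank $r$. In particular, $S(K)$ contains an $r$-dimensional submanifold.*

**Proof** A minimal subset of $\log_yK$ with $0$ in its convex hull consists of $s+1$ vectors spanning $s$ dimensions. Add $r-s$ vectors of $\log_yK$, with weight zero, so as to span $V_y(K)$. Then $b_P$ has rank $r$ at these weights, and hence at all nearby ones. ∎

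For a $\lambda$-demicontractive mapping $U$, write $F=Fix(U)$. The *cut* at $x$ is the closed set

$$C(x)=\Big\{p\in M:\langle\log_xUx,\log_xp\rangle\ge\tfrac{1-\lambda}2d^2(x,Ux)\Big\}.$$

**Lemma 2.5** *We have $F\subset C(x)$. If $K\subset C(x)$ and $x\in Bar(K)$, then $x\in F$. The set $F$ is closed and convex.*

**Proof** The inclusion follows from Definition 2.1 and Lemma 2.2(1). If $\sum w_i\log_xp_i=0$ with $p_i\in C(x)$, averaging the defining inequalities gives $d(x,Ux)=0$. Taking $K=\bar F$ gives $Bar(\bar F)\subset F$, so $F$ is closed and convex. ∎

**Lemma 2.6** *If $A$ is continuous and pseudomonotone, then $VI(M,A)$ is closed and convex.*

**Proof** The set $VI(M,A)$ is the zero set of $A$, so it is closed. Let $y=b_P(w)$, where the $p_i$ are zeros, and put $e=\frac12\sum w_id^2(\cdot,p_i)$. Pseudomonotonicity gives $\langle A,\operatorname{grad}e\rangle\ge0$ everywhere. Evaluate this at $\exp_y(tu)$, divide by $t$ and let $t\downarrow0$. We obtain $\langle A(y),Hu\rangle\ge0$ for all $u$, so $A(y)=0$. ∎

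**Lemma 2.7** (Iwahori; see [19, Theorem 1.2]) *An irreducible symmetric space of noncompact type that contains a totally geodesic hypersurface is a real hyperbolic space.*

# 3 Main results

We use the assumptions that [1] places on the data.

(A1) $M$ is a Hadamard manifold of finite dimension $m\ge1$.

(A2) $\Omega\ne\varnothing$.

(A3) $A$ and $B$ are pseudomonotone and Lipschitz continuous.

(A4) $U$ is $\lambda$-demicontractive, with $\lambda\in(0,1)$.

(A5) $f:M\to M$ is a $\rho$-contraction, with $\rho\in[0,1)$.

By Lemmas 2.5 and 2.6, there is a unique point $q$ with $q=\pi_\Omega f(q)$. A method knows $M,A,B,f,\lambda$ and $\rho$. It learns about $U$ only through *queries*, where a query at $x$ returns $Ux$.

**Definition 3.1** *A $k$-round procedure makes $k$ successive infinite sequences of queries. Each query may depend arbitrarily on all earlier answers. A $k$-round method also outputs points $x_n$, where $x_n$ depends on the first $k-1$ rounds and the first $n$ answers of round $k$. The number $h(M)$ is the least $k$ for which some $k$-round method satisfies $x_n\to q$ for all data obeying (A1)–(A5).*

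Ordinary iterative algorithms are one-round methods. In a *randomized* method, the queries and outputs are measurable functions of the answers and of a random seed. Countably many procedures can be run in parallel by interleaving their queries within each round. A point *survives* if it lies in the cuts of all queries made so far.

We say that a procedure *locates $F$ in $k$ rounds* if it produces closed sets $F_n$, from the information allowed for $x_n$, which from some index on decrease and have intersection $F$.

**Lemma 3.2** *If $F$ can always be located in $k$ rounds, then $h(M)\le k$.*

**Proof** Fix $o\in M$ and put
$$\Omega_n=F_n\cap VI(M,A)\cap VI(M,B),\qquad R_n=1+\frac{d(o,\Omega_n)+d(o,f(o))}{1-\rho}.$$
Let $x_1=o$, and let $x_{n+1}$ be a point of $\Omega_n\cap\bar B(o,R_n)$ nearest to $f(x_n)$. If $\Omega_n$ is empty, take $x_{n+1}=o$.

By compactness of balls, $R_n$ eventually increases to the number $R$ defined in the same way from $\Omega$. We have
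$$d(q,\pi_\Omega o)\le d(f(q),o)\le\rho\, d(q,o)+d(f(o),o).$$
Hence $q\in C:=\Omega\cap\bar B(o,R)$, and $q=\pi_Cf(q)$.

Let $\delta=\limsup d(x_n,q)<\infty$. Choose a subsequence along which $x_n\to z'$ and $x_{n+1}\to z$, with $d(z,q)=\delta$. Then $z\in C$. Every $c\in\Omega$ with $d(o,c)<R$ is eventually admissible, so $d(f(z'),z)\le d(f(z'),c)$. Such points $c$ are dense in $C$ by convexity. Thus $z=\pi_Cf(z')$, and $\delta\le\rho\,d(z',q)\le\rho\delta$. So $\delta=0$. ∎

For $K\subset M$, choose a countable dense subset $D$ of $K$. Let $Q(K)$ be the countable set of barycenters of tuples in $D$ with rational weights. Our first algorithm is the following.

---

**Algorithm 1:** The barycentric cutting algorithm

**Initialization:** Take a closed set $K_0$ and $k\ge1$. Set $j=1$.

**Step 1.** In round $j$, query all points of $Q(K_{j-1})$.

**Step 2.** Put $K_j=K_{j-1}\cap\bigcap_{x\in Q(K_{j-1})}C(x)$. If $j<k$, increase $j$ by one and return to Step 1.

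**Output:** $F_n$ is the intersection of $K_{k-1}$ with the first $n$ cuts of round $k$.

---

**Lemma 3.3** *Let $K\subset M$ satisfy $r=r(K)\ge1$, and put $K'=K\cap\bigcap_{x\in Q(K)}C(x)$. Suppose that $F\subset K$ or that $M$ is real analytic. Then $r(K')<r$ or $K'\subset F$.*

**Proof** Assume that $r(K')=r$.

***Claim 1.*** $S(K')\subset F$.

Since $F$ is closed, Lemma 2.4 reduces the claim to a point $y=b_P(w)$, where $P$ consists of $r+1$ points of $K'$, $w$ is positive and rational, and $b_P$ has rank $r$ at $w$. Choose a closed ball $\Delta$ about $w$ in the open weight simplex on which $b_P$ is an immersion.

Let $P'$ be a tuple in $D$ close to $P$. For $(t,u)\in[0,1]\times\Delta$, let $\beta(t,u)$ be the barycenter with weights $(1-t)u_i$ at $p_i$ and $tu_i$ at $p_i'$. As $P'\to P$, the map $\beta$ converges in $C^1$ to $(t,u)\mapsto b_P(u)$. So $\partial_u\beta$ has rank $r$ with a uniformly bounded left inverse, and $\partial_t\beta\to0$ uniformly.

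All the points involved lie in $K$, so $d\beta$ has rank at most $r$ by (2.1). Hence $\partial_t\beta=-\partial_u\beta(\xi)$ for a smooth $\xi(t,u)$, which tends to $0$ uniformly. For $P'$ close to $P$, the solution of
$$\dot u=\xi(t,u),\qquad u(1)=w,$$
stays in $\Delta$ on $[0,1]$, and $\beta(t,u(t))$ is constant. Therefore
$$b_{P'}(w)=b_P(u(0))\in Q(K)\cap Bar(K').$$
This point lies in $F$ by Lemma 2.5. Letting $P'\to P$ gives $y\in F$.

***Claim 2.*** *Every $p\in K'$ lies in $F$.*

If $F\subset K$, then $S(K')\subset F\subset K'$, so $K'$ contains an $r$-dimensional submanifold. Thus $\dim V_p(K')\ge r$, and $p\in S(K')\subset F$.

If $M$ is analytic, append $p$ to $P$. Some $r\times r$ Gram determinant of the logarithms of these points, taken at the barycenter, is a nonzero analytic function of the weights. It is therefore nonzero at weights arbitrarily close to the unit mass at $p$. So $p\in\overline{S(K')}\subset F$. ∎

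**Theorem 3.4** *If $F\subset K_0$ and $k\ge r(K_0)$, then Algorithm 1 locates $F$. In particular, $h(M)\le m$.*

**Proof** Every $K_j$ contains $F$. By Lemma 3.3, $r(K_j)$ decreases strictly until $K_j=F$. If $r(K_k)=0$, then $K_k$ is a singleton and again equals $F$. Now take $K_0=M$ and apply Lemma 3.2. ∎

**Remark 3.5** *If $U$ is demiclosed, one round with $K_0=M$ suffices. Indeed, $d(x,Ux)$ is then bounded away from zero near any $p\notin F$, so $p\notin C(x)$ for $x$ close to $p$. The missing demiclosedness is thus the only obstacle to a one-round method.*

We turn to lower bounds. A *nest of depth $k$ and width $\ell$* is a family of nonempty compact convex sets $E_j=E(t_1,\dots,t_j)$, with $1\le j\le k$ and $t\in[0,1]^k$, that is continuous in the Hausdorff metric and has the following properties.

- $E_j\subset E_{j-1}$, where $E_0=M$.
- For fixed $t_1,\dots,t_{j-1}$, different values of $t_j$ give disjoint sets $E_j$.
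- $E_k=\{p_t\}$, and $t_k\mapsto p_t$ is a geodesic of constant speed $\ell$.

**Lemma 3.6** *Suppose that $M$ contains a nest of depth $k\ge2$ and width $\ell$. Then $h(M)\ge k$. More precisely, take $A=B=0$, $f$ constant and $R\ge0$. For every deterministic or randomized $(k-1)$-round method there is a Borel $0$-demicontractive mapping with a unique fixed point $p$ such that*
$$\Pr\big[\limsup_n d(x_n,p)\le R\big]\le2R/\ell.$$

**Proof** Fix a dense sequence $(e_i)$ in $M$. Put $U_tp_t=p_t$. For $x\in E_{j-1}\setminus E_j$, let $U_tx$ be the first $e_i$ satisfying
$$d^2(e_i,c)+d^2(e_i,x)<d^2(x,c),\qquad\forall c\in E_j.\tag{3.1}$$
To see that it exists, let $z$ be the midpoint of $x$ and $\pi_{E_j}x$. Lemma 2.2 gives
$$d^2(z,c)+d^2(z,x)\le d^2(x,c)-\tfrac12d^2(x,E_j).$$
By compactness, (3.1) holds for every $e_i$ close to $z$.

Thus $Fix(U_t)=\{p_t\}$ and $d(U_tx,p_t)\le d(x,p_t)$. The map $(t,x)\mapsto U_tx$ is Borel, because (3.1) is an open condition.

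Fix the seed. Suppose that $t_1,\dots,t_{j-1}$ are such that the first $j-1$ rounds do not depend on $t_j,\dots,t_k$. Let $Q$ be the set of all points that the method could query in round $j$ if all its answers in that round belonged to $\{e_i\}$. This set is countable. Hence $E_j\cap Q=\varnothing$ for all but countably many $t_j$.

For such $t_j$, induction on the queries shows that every query of round $j$ lies in $Q$, and that its answer is some $e_i$ determined by $t_1,\dots,t_j$. So the first $j$ rounds do not depend on $t_{j+1},\dots,t_k$.

Consequently, if $t_1,\dots,t_{k-1}$ successively avoid countable sets, the outputs do not depend on $t_k$. The values of $t_k$ with $\limsup d(x_n,p_t)\le R$ then form a set of diameter at most $2R/\ell$. This proves the deterministic statement. The randomized one follows by integrating over $t$ and the seed and applying Fubini's theorem. ∎

**Theorem 3.7** *If $m\ge2$, then $h(M)\ge2$. If $M$ contains subspaces $N_0\supsetneq N_1\supsetneq\dots\supsetneq N_k=\{o\}$ and $N_0$ is a symmetric space, then $h(M)\ge k$. For $k\ge2$, these bounds hold in the form of Lemma 3.6 with arbitrarily large $\ell$.*

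**Proof** For the first statement take orthonormal $v,v'\in T_oM$ and
$$p_t=\exp_o\big((1+\ell t_2)(v\cos t_1+v'\sin t_1)\big).$$
Let $E(t_1)$ be the segment traced by $t_2$. This is a nest of depth $2$.

For the second, let $\gamma_j$ be a unit speed geodesic in $N_{j-1}$, with $\gamma_j(0)=o$, perpendicular to $N_j$. Let $\tau_j(s)$ be the transvections of $N_0$ along $\gamma_j$. They preserve $N_{j-1}$. The sets $\tau_j(s)N_j$ are pairwise disjoint, because the projection onto $\gamma_j$ sends $\tau_j(s)N_j$ to $\gamma_j(s)$. Hence
$$E(t_1,\dots,t_j)=\tau_1(\ell t_1)\cdots\tau_j(\ell t_j)\big(N_j\cap\bar B(o,(k-j)\ell)\big)$$
is a nest of depth $k$. ∎

To get below $m$ we need a second algorithm, which combines two searches without spending an extra round. A *condensation point* of a set $Y$ is a point of $M$ all of whose neighborhoods contain uncountably many points of $Y$.

---

**Algorithm 2:** The merging algorithm

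**Initialization:** Let $N$ be a subspace or the empty set. Take a $k$-round procedure (I) that locates $F$ whenever $F\subset N$. Take a $(k-1)$-round procedure (II) that yields a set $Y$ with $F\setminus N\subset Y\subset M\setminus N$ and $Y\setminus F$ countable.

**Step 1.** Run (I) and (II) in parallel for $k-1$ rounds.

**Step 2.** If $Y$ is uncountable, let every $F_n$ be its set of condensation points.

**Step 3.** Otherwise run the last round of (I) and, in parallel, query all points of $Y$. Output the sets of (I) until a fixed point $p\in Y$ is found, and output $\{p\}$ from then on.

---

**Lemma 3.8** *Algorithm 2 locates $F$ in $k$ rounds.*

**Proof** A segment starting in $F\setminus N$ meets $N$ at most once. So if $F\not\subset N$, then either $F$ is a singleton or every point of $F$ is a condensation point of $F\setminus N$. No point outside the closed set $F$ is a condensation point of $Y$. This justifies Step 2. In Step 3, either $F$ is a singleton in $Y$, which is found after finitely many queries, or $F\subset N$. ∎

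Now let $(M,g_0)$ be a Hadamard manifold of curvature at most $-1$, and let $N$ be a proper subspace or empty. Consider the smooth functions $\varphi$ such that $\varphi$ and $d\varphi$ vanish at all points of $N$ and
$$\|\varphi\|:=\sup\big(|\varphi|+|d\varphi|+|\operatorname{Hess}\varphi|\big)<\infty.$$
With this norm and the $C^\infty$ seminorms on compact sets, they form a Fréchet space. Let $\mathcal O$ be the open set $\|\varphi\|<1/4$.

For $\varphi\in\mathcal O$, the metric $g_\varphi=e^{2\varphi}g_0$ is complete. By the formula for a conformal change, its curvature is at most $e^{-2\varphi}(-1+2\|\varphi\|)<0$. The set $N$ remains a subspace, with the same induced metric. Logarithms and barycenters depend continuously on $\varphi$, and smoothly along finite-dimensional families.

**Lemma 3.9** *For a residual set of $\varphi\in\mathcal O$, every subset $K$ of $(M,g_\varphi)$ with $2\le r(K)<m$ has at most $r(K)+1$ points outside $N$.*

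**Proof** Fix $2\le r<m$. A *configuration* is a tuple $c=(P,p)=(p_0,\dots,p_r,p)$ of distinct points with $p\notin N$. Fix a compact set $\mathcal C$ of configurations, positive rational weights $w$, and $\varepsilon>0$. Let $\mathcal B$ be the set of pairs $(\varphi,c)\in\mathcal O\times\mathcal C$ such that, for the metric $g_\varphi$,

- $r(\{p_0,\dots,p_r,p\})\le r$, and
- the Gram determinant of $\log_yp_1,\dots,\log_yp_r$ at $y=b_P(w)$ is at least $\varepsilon$.

The set $\mathcal B$ is closed, and so is its projection to $\mathcal O$. By Lemma 2.4, countably many such projections cover all $\varphi$ for which the assertion fails. It remains to show that the projection has no interior point $\varphi_0$. Put $J=(r+2)m+1$.

***Claim 1.*** *For each $(\varphi_0,c)\in\mathcal B$ there are functions $\Phi_1,\dots,\Phi_J$ vanishing on $\mathcal B$, and admissible directions $\psi_1,\dots,\psi_J$, such that the matrix $(\partial_{\psi_j}\Phi_l)$ is invertible at $(\varphi_0,c)$.*

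Work in $g_{\varphi_0}$. Near $w$, the map $b_P$ is an immersion of dimension $r\ge2$. So we can choose weights $w^1,\dots,w^J$ near $w$ such that the points $y_j=b_P(w^j)$ differ from $p$, and the complete geodesics through $p$ and $y_j$ are distinct and contain no $p_i$. In particular, $p$ lies on no segment $[p_i,y_j]$.

The vectors $\log_{y_j}p_1,\dots,\log_{y_j}p_r$ form a basis of $V_{y_j}(c)$. Choose a unit vector $\nu_j\perp V_{y_j}(c)$. Choose smooth vector fields $X_{r+2},\dots,X_m$ whose values at $y_j$ complete this basis to a basis of $\nu_j^\perp$. For a metric $g_\varphi$ and a configuration $c'$, put
$$\Phi_j=\det\big(\log_yp_1',\dots,\log_yp_r',\log_yp',X_{r+2}(y),\dots,X_m(y)\big),\qquad y=b_{P'}(w^j),$$
using a fixed volume form. This function vanishes on $\mathcal B$.

In polar coordinates $(s,\theta)$ about $p$, take $\psi_j=\chi(s)\kappa(\theta)$ with $\int\chi=1$. Support it in a small neighborhood of an interior point of $[p,y_j]$ close to $p$. The support can be made to miss $N$, all segments $[p_i,y_l]$, and all $[p,y_l]$ with $l\ne j$.

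These segments remain geodesics for $\varphi_0+t\psi_j$. Hence all the points $y_l$ are unchanged, and so are all columns of all the $\Phi_l$, except $\log_{y_j}p$. For $y$ near $y_j$, the first variation of length gives
$$\partial_t|_{t=0}\,d(y,p)=\int_{[p,y]}\psi_j=\kappa(\theta(y)).$$
The metric is unchanged near $y_j$, and $\nu_j\perp\log_{y_j}p$. So Lemma 2.2(2) gives
$$\partial_t|_{t=0}\langle\log_{y_j}p,\nu_j\rangle=-d(y_j,p)\,d\kappa(d\theta(\nu_j)).$$
Since $\nu_j$ is not radial, $\kappa$ can be chosen to make this nonzero. The matrix in the claim is then diagonal and invertible.

***Claim 2.*** *$\varphi_0$ is not an interior point of the projection.*

The configurations $c$ with $(\varphi_0,c)\in\mathcal B$ form a compact set, and invertibility is an open condition. So finitely many of the systems $(\Phi,\psi)$ serve for all of them. Let $\mathcal E$ be the finite-dimensional span of the corresponding directions.

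By compactness of $\mathcal C$, every $(\varphi,c')\in\mathcal B$ with $\varphi\in\varphi_0+\mathcal E$ close to $\varphi_0$ is a regular zero of one of these maps $\Phi$, restricted to $(\varphi_0+\mathcal E)\times M^{r+2}$. The regular zeros form manifolds of dimension
$$\dim\mathcal E+(r+2)m-J=\dim\mathcal E-1.$$
Their projections to $\varphi_0+\mathcal E$ have measure zero. ∎

**Theorem 3.10** *Let $(M,g_0)$ be a Hadamard manifold of dimension $m\ge2$ and curvature at most $-1$.*

1. *If $N=\varnothing$, then $h(M,g_\varphi)=2$ for a residual set of $\varphi\in\mathcal O$.*
2. *If $N$ is a real hyperbolic space of dimension $k$, with $2\le k<m$, then $h(M,g_\varphi)=k$ for a residual set of $\varphi\in\mathcal O$.*

*Consequently, for all $2\le k\le m$ and $\varepsilon>0$, some $m$-dimensional Hadamard manifold with curvature in $[-1-\varepsilon,-1+\varepsilon]$ has $h=k$.*

**Proof** Put $k=2$ in the first case. The lower bounds follow from Theorem 3.7.

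Take $\varphi$ as in Lemma 3.9. Start Algorithm 1 with $K_0=M$ and, in parallel, a $k$-round copy of it on $N$. By Theorem 3.4, the copy can serve as procedure (I).

If $r(K_1)\le1$, one more round of Algorithm 1 locates $F$. If $r(K_1)=m$, then $K_1=F$ by Lemma 3.3. In the remaining case $Y=K_1\setminus N$ is finite, and Lemma 3.8 applies. Thus $h\le k$ by Lemma 3.2.

For the last assertion take $M=\mathbb RH^m$, $N=\mathbb RH^k$ and $\varphi$ small. For $k=m$, take $\mathbb RH^m$ itself and use Theorems 3.4 and 3.7. ∎

Next, let $M$ be real analytic. A *cell* is a connected embedded analytic submanifold, possibly a point. A set $K$ is *thick* in a cell $Z$ if no nonzero analytic function on $Z$ vanishes on $K\cap Z$.

For $Y\subset M$, let $\iota(Y)$ be the least $k\ge0$ such that some $k$-round procedure leaves, for every $U$, only countably many survivors in $Y\setminus F$. Running procedures in parallel gives $\iota(\bigcup Y_i)\le\sup\iota(Y_i)$ for countable unions. If $F\subset N\cup Y$ and $\iota(Y)\le k-1$, then the survivors in $Y\setminus N$ supply procedure (II) of Algorithm 2.

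**Lemma 3.11** *Let $M$ be real analytic.*

1. *Every subset $K$ of a subspace $\Sigma$ lies in a countable union $X\subset\Sigma$ of cells with $r(X)=r(K)$.*
2. *Every cell $Z$ satisfies $\iota(Z)\le\dim Z$.*

**Proof** In a chart, every zero of a nonzero analytic function is a regular zero of one of its partial derivatives, possibly of order zero. So if $K$ is not thick in $Z$, then $K\cap Z$ is covered by countably many cells in $Z$ of smaller dimension. Starting from $\Sigma$ and repeating, we cover $K$ by countably many cells $Z_i$ in which it is thick. Let $X$ be their union.

For fixed weights, a Gram determinant of vectors $\log_yp_j$ at $y=b_P(w)$ is analytic in $P$. If it vanishes on a product of sets $K\cap Z_i$, it vanishes on the product of the $Z_i$, as one sees by treating one variable at a time. Hence $r(X)=r(K)$.

For the second statement let $\dim Z\ge1$, query $Q(Z)$, and let $Z'$ be the set of survivors in $Z$. If $Z'$ is thick in $Z$, then $r(Z')=r(Z)$ by the same argument, and $Z'\subset F$ by Lemma 3.3. Otherwise $Z'$ is covered by countably many cells of smaller dimension, and we use induction. ∎

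A *complete flag* in a subspace $\Sigma$ is a chain of subspaces of $\Sigma$ of dimensions $0,1,\dots,\dim\Sigma$.

**Theorem 3.12** *If $M$ is real analytic and $h(M)=m$, then $M$ has a complete flag. A symmetric Hadamard manifold satisfies $h(M)=m$ if and only if it is a product of Euclidean and real hyperbolic spaces.*

**Proof** We proceed in three steps.

***Claim 1.*** *Let $X$ be a union of cells in a subspace of dimension $s\ge3$, with $r(X)<s$. Then either $X$ lies in a subspace of dimension $s-1$, or all its cells of dimension at least $s-2$ lie in one subspace of dimension $s-2$.*

Those cells are unions of cells of dimension $s-2$. Let $Z,Z'\subset X$ be cells of dimension $s-2$, possibly equal.

Suppose first that some segment $[x,x']$, with $x\in Z$, $x'\in Z'$ and $x\neq x'$, is tangent neither to $Z$ at $x$ nor to $Z'$ at $x'$. Consider the map
$$c(z,z',t)=\exp_z(t\log_zz')$$
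near $(x,x',\frac12)$. Its value $y$ is a barycenter, so (2.1) gives
$$\operatorname{rank}dc\le\dim V_y(Z\cup Z')\le s-1.\tag{3.2}$$
For fixed $z$ its rank is already $s-1$, because the segment is not tangent to $Z'$. So the image of a small neighborhood is a submanifold $T$ of dimension $s-1$.

Send $(z,z',t)$ to the unit tangent vector of $[z,z']$ at $c(z,z',t)$. This map takes values in the unit tangent bundle of $T$, and both manifolds have dimension $2s-3$. It is locally injective, because by non-tangency a nearby geodesic meets $Z$ at most once near $x$, and $Z'$ at most once near $x'$. By invariance of domain, its image is open.

The second fundamental form of $T$ therefore vanishes on an open set of directions, and hence on an open part of $T$. This part extends to a subspace $\Sigma'$ of dimension $s-1$. It contains open parts of $Z$ and $Z'$, hence both cells by analyticity. At a point $y$ of that open part of $T$, (3.2) gives $V_y(Z\cup Z')=T_y\Sigma'$. Since $\dim V_y(X)\le s-1$, we get $V_y(X)=T_y\Sigma'$, and so $X\subset\Sigma'$.

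Suppose now that no pair of cells has such a segment. Then each $Z\times Z'$ is the union of the analytic sets $\{\log_zz'\in T_zZ\}$ and $\{\log_{z'}z\in T_{z'}Z'\}$. By connectedness it equals one of them. For $Z'=Z$ this gives $Z\subset\exp_z(T_zZ)$ for all $z\in Z$. So $Z$ is totally geodesic, and is open in a subspace $N_Z$. For a general pair it gives $Z'\subset N_Z$ or $Z\subset N_{Z'}$, so $N_Z=N_{Z'}$.

***Claim 2.*** *If $F$ is known to lie in an $s$-dimensional subspace $\Sigma$ without a complete flag, it can be located in $s-1$ rounds.*

Necessarily $s\ge3$. Run one round of Algorithm 1 on $\Sigma$. If $r(K_1)=s$, then $K_1=F$. Otherwise take $X\supset K_1$ from Lemma 3.11 and apply Claim 1 inside $\Sigma$.

If $X$ lies in a subspace of $\Sigma$ of dimension $s-1$, that subspace has no complete flag, and by induction $s-2$ more rounds suffice. Otherwise $X\subset N\cup Y$, where $N$ is a subspace of dimension $s-2$ and $\iota(Y)\le s-3$. Then $s-2$ more rounds suffice by Theorem 3.4 and Lemma 3.8.

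With Lemma 3.2, this proves the first assertion of the theorem.

***Claim 3.*** *The assertion on symmetric spaces holds.*

A product of Euclidean and real hyperbolic spaces has a complete flag, so $h(M)=m$ by Theorems 3.4 and 3.7.

Conversely, let $h(M)=m$. Symmetric spaces are analytic, so $M$ has a complete flag. Its tangent spaces at the base point are Lie triple systems. Their projections to an irreducible non-Euclidean factor are Lie triple systems whose dimensions grow by at most one at each step. So this factor has a totally geodesic hypersurface, and Lemma 2.7 applies. ∎

Finally we treat $\mathbb CH^n$. Its points are the negative lines of a Hermitian form $(\cdot,\cdot)$ of signature $(n,1)$ on $\mathbb C^{n+1}$, linear in the first variable, and we represent them by vectors. The tangent space at $y$ is $y^\perp$, with metric proportional to $\operatorname{Re}(\cdot,\cdot)$. The vector $\log_yp$ is a positive multiple of the $y^\perp$-component of $-(y,p)p$. Complex linear subspaces containing a negative vector give subspaces $\mathbb CH^j$. Real forms of $\mathbb C^{n+1}$ on which the Hermitian form is real give subspaces $\mathbb RH^n$. See [18, Chapter II.10].

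Call a vector $y$, of any sign, *singular for $X$* if some $\nu\ne0$ satisfies
$$(\nu,y)=0,\qquad\operatorname{Im}\big[(p,\nu)(y,p)\big]=0,\quad\forall p\in X.\tag{3.3}$$
The second condition says that $(p,\nu)/(p,y)$ is real on $X$ wherever it is defined. A negative vector $y$ is singular exactly when $\dim V_y(X)<2n$. The system (3.3) is real linear in $\nu$, so the singular vectors form a real algebraic set.

**Lemma 3.13** *Let $n\ge2$, and let $X\subset\mathbb CH^n$ satisfy $r(X)<2n$. If $X$ contains a cell $Z$ of dimension at least $n$ that spans $\mathbb C^{n+1}$, then $X$ lies in a subspace $\mathbb RH^n$.*

**Proof** Every point of $Bar(X)$ is singular for $X$, and hence for $Z$.

***Claim 1.*** *If $p_1,\dots,p_n\in Z$ span a hyperplane $\Pi=e^\perp$, then $e$ is singular for $Z$.*

Since $\Pi$ contains a negative vector, the form is nondegenerate on $\Pi$, and $\mathbb C^{n+1}=\Pi\oplus\mathbb Ce$. The self-adjoint operator $W=\sum_{i=1}^n(\cdot,p_i)p_i$ vanishes on $e$ and is invertible on $\Pi$. Choose $p_0\in Z\setminus\Pi$ and put
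$$y(\mu)=\mu(\mu-W)^{-1}p_0,\qquad\mu\in\mathbb R.$$
As $\mu\to-\infty$, $y(\mu)\to p_0$. So for very negative $\mu$, the vector $y=y(\mu)$ is negative, and so is the real number $(y,p_0)$. With $a=\mu/(y,p_0)>0$ we have
$$a\,(y,p_0)p_0+\sum_{i=1}^n(y,p_i)p_i=\mu y.$$
Taking $y^\perp$-components shows that $y\in Bar(Z)$.

An arc of the rational curve $y(\mu)$ thus consists of singular vectors. Hence the whole curve does, and so does its limit as $\mu\to0$. This limit is the $\mathbb Ce$-component of $p_0$, which is nonzero.

***Claim 2.*** *For all $p_1,\dots,p_n\in Z$ and all $i$, the functional $u\mapsto\det(u,p_1,\dots,p_n)$ maps $T_{p_i}Z\subset\mathbb C^{n+1}/\mathbb Cp_i$ into a real line.*

This is trivial for dependent tuples. For an independent tuple, take $\nu\in\Pi$ from (3.3) for the singular vector $e$. By nondegeneracy, $(p_i,\nu)\ne0$ for some $i$. The function $(p,e)/(p,\nu)$ is real on $Z$ near $p_i$ and vanishes at $p_i$. Differentiating gives the assertion for this $i$.

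The connected manifold $Z^n$ is therefore covered by $n$ analytic sets, one for each $i$. One of them is all of $Z^n$, and by symmetry so is each of them.

***Claim 3.*** *In suitable linear coordinates, $Z$ is open in $\mathbb RP^n$.*

Use a basis $p_0,\dots,p_n$ from $Z$, with coordinates $z_0,\dots,z_n$, and fix $i$. By Claim 2, each $z_j$ with $j\ne i$ maps $T_{p_i}Z$ into a real line $L_j\subset\mathbb C$. Since $\dim Z\ge n$, we get $T_{p_i}Z=\bigoplus_{j\ne i}L_j$ and $\dim Z=n$.

Let $j,l\ne i$ be distinct, and let $p\in Z$. Apply Claim 2 to the tuple formed by $p$ and the basis vectors other than $p_j$ and $p_l$. Up to a constant factor, the functional is $u_jz_l(p)-u_lz_j(p)$. So $z_j/z_l$ takes its values on $Z$ in the fixed real line $L_j/L_l$, wherever it is defined.

As $n\ge2$, every pair $j,l$ admits a third index $i$. After rescaling the coordinates, all ratios $z_j/z_0$ are real on $Z$.

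***Claim 4.*** *The Hermitian form is real in these coordinates, and $X\subset\mathbb RP^n$.*

Let $y\in X$, and take $\nu$ from (3.3). The linear forms $\alpha=(\cdot,\nu)$ and $\beta=(\cdot,y)$ are independent, and their ratio is real on an open part of $\mathbb RP^n$. Thus $\alpha\bar\beta=\bar\alpha\beta$ as polynomials, where the bar conjugates coefficients. By unique factorization, $\beta$ divides $\bar\beta$. So $(\cdot,y)$ is a complex multiple of a linear form with real coefficients.

If $y$ is a real vector representing a point of $Z$, then $(y,y)$ is real and nonzero, so $(\cdot,y)$ itself has real coefficients. Such vectors span $\mathbb R^{n+1}$, so the Hermitian form is real. The previous paragraph now shows that every $y\in X$ is a multiple of a real vector. ∎

**Theorem 3.14** *For every $n\ge1$, $h(\mathbb CH^n)=n+1$.*

**Proof** Extend the chain $\mathbb CH^n\supset\dots\supset\mathbb CH^1$ by a geodesic and a point. Theorem 3.7 then gives $h\ge n+1$.

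For the upper bound we prove by induction on $n$ that every subspace $\Sigma=\mathbb CH^n$ of a complex hyperbolic space has two properties: $\iota(\Sigma)\le n+1$, and $F$ can be located in $n+1$ rounds whenever $F\subset\Sigma$. For $n\le1$ they follow from Lemma 3.11 and Theorem 3.4.

Let $n\ge2$, query $Q(\Sigma)$, and let $K$ be the set of survivors in $\Sigma$. If $r(K)=2n$, then $K\subset F$ by Lemma 3.3, and we are done. Otherwise take $X\supset K$ from Lemma 3.11, so that $r(X)<2n$.

Call a cell of $X$ *small* if it has dimension at most $n-1$ or lies in some $\mathbb CH^{n-2}$. The union $Y$ of the small cells has $\iota(Y)\le n-1$, by Lemma 3.11 and induction.

***Claim.*** *The other cells lie in a single subspace $N$, which is an $\mathbb RH^n$ or a $\mathbb CH^{n-1}$.*

If one of them spans $\mathbb C^{n+1}$, this is Lemma 3.13. Otherwise let $Z$ be one of them. It spans a hyperplane $\Pi=e^\perp$, which defines $N=\mathbb CH^{n-1}$. Since $\dim Z\ge n$, we have $r(Z)=2n-2$. This is clear for $n=2$, and follows from Lemma 3.13 applied in $N$ for $n\ge3$.

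By Lemma 2.4, there is an open set of $y\in\Pi$ with $y\in Bar(Z)$ and $V_y(Z)=T_yN$. For these $y$, a solution $\nu$ of (3.3) for $X$ must be a multiple of $e$.

Suppose that a cell $Z'$ of $X$ contains a point $p\notin\Pi$. Represent the nearby points of $Z'$ by vectors with $(\cdot,e)=1$, so that tangent vectors $u$ lie in $\Pi$. By (3.3), the values of $(\cdot,y)$ on these vectors lie in a real line. Hence $(u,y)/(p,y)$ is real for all $y$ in an open subset of $\Pi$.

This ratio is antiholomorphic in $y$, so it is constant. Thus $u$ is a real multiple of the $\Pi$-component of $p$. Therefore $\dim Z'\le1$, and $Z'$ is small. The claim follows.

Now $K\subset N\cup Y$. By induction, or by Lemma 3.11 and Theorem 3.4, we have $\iota(N)\le n$, and $F\subset N$ can be located in $n$ rounds. Hence $\iota(\Sigma)\le n+1$, and Lemma 3.8 locates $F\subset\Sigma$ in $n$ further rounds. Lemma 3.2 completes the proof. ∎

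# 4 Application

Section 4 of [1] treats convex minimization together with a fixed point constraint. Our bounds carry over to the problem

$$\min\{g(x):x\in Fix(U)\}.\tag{4.1}$$

**Theorem 4.1** *Let $g:M\to\mathbb R$ be a given continuous, strictly convex function with bounded sublevel sets. Let $h_g(M)$ be the least number of rounds of a method that converges to the solution of (4.1) for every $U$ satisfying (A4). Then the statements about $h$ in Theorems 3.4, 3.7, 3.10, 3.12 and 3.14 hold for $h_g$, with convexity taken in the metric under consideration.*

**Proof** The mappings of Lemma 3.6 have a single fixed point, which solves (4.1) for every $g$. This gives the lower bounds.

Every upper bound was obtained by locating $F$. Let $x_n$ minimize $g$ on $F_n$ whenever $F_n\neq\varnothing$. For large $n$ we have $g(x_n)\le\min_Fg$. So $(x_n)$ is bounded, and each of its cluster points is the unique minimizer of $g$ on $F$. ∎

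# 5 Examples

**Example 5.1** The manifold used in the numerical example of [1] is isometric to $\mathbb R$ through the logarithm. In this coordinate take $A=B=0$, $f\equiv1$, and
$$Ux=x/2\quad(x>0),\qquad Ux=-1\quad(x\le0).$$
Then $\Omega=\{-1\}$ and $|Ux+1|\le|x+1|$, so (A1)–(A5) hold with $\lambda=1/4$.

In the notation of [1], take $\alpha_n=\frac1{n+1}$, $\varepsilon_n=\alpha_n^2$, $\beta_n=\frac n{2n+1}$, $\delta_n=\frac12$ and $x_0=x_1=1$. The inertial point satisfies $|\omega_n-x_n|\le\varepsilon_n$. As long as $\omega_n>0$, both algorithms of [1] reduce to
$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-\beta_n/2)\,\omega_n.$$
By induction, $x_n\ge1/n$ and $\omega_n>0$ for all $n$. Also $x_{n+1}\le\alpha_n+\frac56(x_n+\varepsilon_n)$. Hence $x_n\to0\notin\Omega$.

In dimension one, Theorem 3.4 supplies a different one-round method that does converge. In every higher dimension, Theorem 3.7 excludes such a repair.

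**Example 5.2** Let $\mathcal P_n$ be the manifold of real positive definite $n\times n$ matrices with the affine-invariant metric. Since $\mathcal P_2\cong\mathbb R\times\mathbb RH^2$, Theorem 3.12 gives $h(\mathcal P_2)=3$.

The manifold $\mathcal P_3$ has dimension $6$ and has the irreducible factor $SL_3(\mathbb R)/SO_3$ of rank two. So $h(\mathcal P_3)\le5$ by the same theorem. The chain
$$\mathcal P_3\supset SL_3(\mathbb R)/SO_3\supset\mathbb R\times\mathbb RH^2\supset\mathbb RH^2\supset\mathbb R\supset\{I\}$$
and Theorem 3.7 give $h(\mathcal P_3)=5$. By Theorem 4.1, a Karcher mean of $3\times3$ matrices constrained to $Fix(U)$ needs exactly five limits in the worst case.

# 6 Conclusion

Under the hypotheses of [1], no ordinary iteration that uses only values of $U$ solves every instance of (1.1) in dimension at least two. Finitely many successive limits always suffice, and their number depends on the geometry. It is $m$ in constant curvature, $m/2+1$ in complex hyperbolic space, and $2$ after a generic small conformal perturbation of a metric of curvature at most $-1$. We have not determined it for all symmetric spaces. In particular, we do not know whether it always equals the length of the longest chain of subspaces, as it does in every symmetric case computed here.
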